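# Sample-Optimal Private Sketches for Stable Measures of Federated Distribution Shift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federation that monitors its data needs to know whether the distribution behind the data has moved. Over a large domain, the distance between two samples is a poor guide to this. We determine how much data is needed when each of $k$ clients sends one $s$-bit message through secure aggregation, and each client's entire input must stay differentially private. Our results cover every measure of shift that ignores item labels and is stable under small $L_1$ changes, including the total variation, Hellinger and Jensen–Shannon distances.

Over $d$ items, the federation needs $\log d/\log\min\{k,s,d\}$ times as many samples as a single party who sees everything. One sketch, with pure privacy and public hash functions, achieves this for all such measures. No one-round protocol does better if its pure or concentrated privacy guarantee survives the loss of half the clients. The bounds match up to constant factors in sample size, accuracy and domain size. They assume that $k$, $s$ and $d^{0.1}$ exceed a fixed polynomial in $\log d$ and the inverse privacy and stability parameters, and that the centralized sample complexity is at least $\max\{k,2d^{0.1}\}$. In this range, total variation distance to a small error $\alpha$ takes $\Theta(d/(\alpha^2\log\min\{k,s,d\}))$ samples. We prove a corresponding law for interactive protocols without privacy. Our decoder uses exhaustive search.

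## 1 INTRODUCTION

In federated computation, data stays with the clients who produced it, and a server learns only an aggregate of their messages. Cormode and Ting [9] asked how such a system can measure the shift between two distributions when the inputs are large, distributed and private. They gave fast sketches for the total variation distance $D_{\mathrm{TV}}$ between two empirical distributions.

As a running example, consider a keyboard application whose language model was trained on last month's phrases. The operator wants to know whether this month's phrases come from a different distribution. Three difficulties remain after [9].

First, the empirical distance can mislead. If most phrases occur once, two samples from the same distribution are almost disjoint. A centralized analyst can partly correct for this, and so needs a factor of $\log d$ less data than the empirical estimate does [15, 21]. It is not clear how much of this saving a federation can keep.

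Second, privacy should cover everything that one person typed. The method of [9] protects single occurrences by perturbing every count, and its error can be constant when clients hold many distinct items.

Third, the operator may prefer another measure, such as the Hellinger distance, or may choose the measure after the data is collected.

We address the three together. For every stable measure that is hard enough to estimate, the centralized saving of $\log d$ becomes $\log\min\{k,s,d\}$. In the example, even with messages of unlimited length, the saving is set by the number of people taking part.

### 1.1 Technical overview and contributions

The *profile* of two data sets is the unordered list of pairs (count in the first set, count in the second set), with one pair per item. Our sketch recovers the profile from noisy totals of random subsets of the items. The server then finds a pair of distributions that would typically produce this profile.

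To prove optimality, we take any two pairs of distributions that the sketch could confuse. We perturb them slightly and show that a competing protocol must confuse them too. This argument never uses the form of the measure.

**Our contributions.**

- We give a client-level private sketch that recovers the profile of arbitrary client data to small $L_1$ error. It needs only polylogarithmic size, provided no client holds more than an inverse polylogarithmic share of the data (Theorem 4.5).
- We show that this sketch competes with every bounded-communication protocol, and every private one-round protocol, on every stable measure (Theorem 5.6).
- We derive matching sample bounds under the assumptions in the abstract. Without privacy, and with any amount of interaction, the saving is $\log\min\{s,d\}+(\log d)/k$ (Theorem 5.7).

## 2 RELATED WORK

**Estimation from samples.** Valiant and Valiant [21] showed that estimating $D_{\mathrm{TV}}$ to constant accuracy takes $\Theta(d/\log d)$ samples. The dependence on accuracy follows from [7, 15]. Single estimators that serve many label-invariant properties appear in [2, 13, 22]. Our use of Poisson sampling, moment matching and Chebyshev approximation follows this literature, particularly Wu and Yang [23]. These results assume that one party holds all the samples.

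**Sketches and communication.** Sampling items at geometrically spaced rates is a standard way to summarize frequencies [14]. Pettie and Wang [19] analyze sketch counters as Lévy processes, a view close to ours. The lower bounds for sketching divergences [12] concern multiplicative error, whereas ours is additive.

Acharya et al. [1] asked how samples trade against memory for entropy. A recent preprint [24] answers this for streams: for instance, $d^u$ bits of memory cost a factor $\Theta(1/u)$ in samples. It is the closest precedent for our non-private law, and it also treats smaller memories than we do. Our law covers general measures of two distributions, interaction, and small numbers of clients. Communication bounds for distribution testing appear in [3, 10]. Treating a protocol's acceptance probability as a low-degree function of a parameter goes back to Razborov [20].

**Privacy.** Private linear sketches are known for distinct counting [18]. The closest precedent for our sketch is due to Ghazi et al. [11], who recover anonymized histograms in the shuffle and pan-private models when each user holds one item. We borrow their idea of removing discrete Laplace noise in expectation. Here a client may hold very many items, all of which are protected together. The requirement that privacy survive dropouts follows [4]. Cheu and Ullman [8] use a hybrid argument over users to prove lower bounds under it. McGregor et al. [17] relate privacy to information cost. Our hybrids differ from those of [8]: each changes the dependence between parties while almost preserving both marginals.

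## 3 PRELIMINARIES

Throughout, $d$ exceeds a large absolute constant, $c$ is a sufficiently large absolute constant, and $O(\cdot)$ hides absolute constants. For $x\in\mathbb R^2$ we write $|x|=|x_1|+|x_2|$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $d$, $L=\ln d$ | Domain size and its logarithm |
| $n$, $k$, $s$ | Samples per distribution, clients, bits of communication |
| $\varepsilon\in(0,1]$ | Privacy parameter ($\varepsilon=1$ in non-private statements) |
| $\alpha>0$, $\beta\in(0,1]$ | Accuracy and stability parameters |
| $R$ | $L/(\beta\varepsilon)$ |
| $S$ | Budget of our sketch |
| $\mathrm{Poi}(\lambda)$ | Two independent Poisson counts with mean vector $\lambda$ |

### 3.1 Shift measures and profiles

**Definition 3.1 (Shift measure).** A *shift measure* is a real function $\varphi(P,Q)$ of two finitely supported distributions that is unchanged when the same relabeling is applied to both. It is *$(\alpha,\beta)$-stable on $[d]$* if, for distributions on $[d]$,
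$$\|P-P'\|_1+\|Q-Q'\|_1\le\beta\quad\Longrightarrow\quad|\varphi(P,Q)-\varphi(P',Q')|\le\alpha .$$

Total variation distance is $(\beta/2,\beta)$-stable. The Hellinger and Jensen–Shannon distances are metrics bounded by $O(\|P-Q\|_1^{1/2})$, so they are $(O(\sqrt\beta),\beta)$-stable.

**Definition 3.2 (Profile).** A *table* is a finite list $x$ of points $x_i\in\mathbb R_+^2$. Its *profile* is the measure $H(x)=\sum_i\delta_{x_i}$. Let $\mathcal F$ be the set of 1-Lipschitz functions on $\mathbb R_+^2$ that vanish at $0$. For a signed measure $Z$, put $\|Z\|=\sup_{f\in\mathcal F}|\int f\,dZ|$.

Mass at the origin does not affect $\|Z\|$, so tables may be padded with zeros. Kantorovich–Rubinstein duality and Birkhoff's theorem give the following.

**Fact 3.3.** *For tables of equal length, $\|H(x)-H(x')\|=\min_\pi\sum_i|x_i-x'_{\pi(i)}|$, where $\pi$ ranges over permutations.*

### 3.2 Federated computation model

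Each of $k$ clients holds $n/k$ samples from $P$ and $n/k$ from $Q$, all independent, where $k$ divides $n$. Public randomness is free. A protocol *estimates $\varphi$ to error $\alpha$ on $[d]$* if, for all $P,Q$ on $[d]$, its output is within $\alpha$ of $\varphi(P,Q)$ with probability at least $2/3$. We write $N^*(d,\alpha)$ for the least $n$ that suffices for a single party with no constraints.

**Definition 3.4 (Size).** A protocol has *size* $s\ge1$ if the following holds for every block of consecutive clients. Two players, holding the data inside and outside the block, can simulate the protocol by exchanging $s$ bits, so that one of them learns the output.

This covers interactive protocols with $s$ bits of total communication. It also covers one round of aggregation of $s$-bit messages, however many clients there are. A streaming algorithm with $s$ bits of memory and $r$ passes has size at most $2rs$.

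### 3.3 Security and privacy

**Definition 3.5 (Private aggregation).** In a *one-round protocol*, each client computes an element of a countable abelian group from its data, its own coins and the public randomness. The server sees the sum. The protocol is *$\varepsilon$-private* if, for every value of the public randomness and every set of at least $k/2$ clients, the sum of their messages is $\varepsilon$-differentially private under replacement of one client's entire input. It is *weakly private* if each such sum satisfies $\frac12$-zero-concentrated differential privacy (zCDP).

Thus privacy survives if half the clients drop out or reveal their messages to the server. We need two results of Bun and Steinke [6]: $\varepsilon$-differential privacy implies $\frac{\varepsilon^2}{2}$-zCDP, and $\rho$-zCDP bounds by $k^2\rho$ the KL divergence between outputs on inputs that differ in $k$ places.

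**Fact 3.6.** *An $\varepsilon$-private protocol is weakly private. In a weakly private protocol, the laws of any such sum on two arbitrary inputs have KL divergence at most $k^2$.*

## 4 PROFILE SKETCHES

### 4.1 High-level overview

To learn about items with count near $a$, we add up the counts of a sparse random subset of the items. The subset rarely contains two items that matter at this scale. The distribution of its total therefore reveals how many such items there are.

A single total can expose a client, so we add enough noise to hide it. The noise has a known law, and we can remove its effect from averages over many totals. In the running example, the server learns roughly how many phrases were typed twice last month and never this month, without identifying any phrase.

### 4.2 Test functions

Fix a smooth $\Psi:\mathbb R^2\to[0,1]$, supported in $[-1,1]^2$, whose integer translates sum to $1$. For $0<h\le1/8$, let $V$ be the set of points $v\in h\mathbb Z_+^2$ with $1/2\le|v|\le2$. For $v\in V$ and a scale $a>0$, define
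$$G_v(y)=\Psi((y-v)/h),\qquad g_{a,v}(x)=a\,G_v(x/a).$$
Then $|V|=O(h^{-2})$, derivatives of $G_v$ of order $j\le 8$ are $O(h^{-j})$, and $G_v(y)=0$ unless $1/4\le|y|\le9/4$.

**Lemma 4.1.** *Let $a_0\le a_1$ be powers of two, and let $a$ range over the powers of two in $[a_0,a_1]$. For every signed measure $Z$ on $\mathbb R_+^2$,*
$$\|Z\|\le O(h)\int|x|\,d|Z|+2\sum_{a,v}\Big|\int g_{a,v}\,dZ\Big|+\int_{|x|\notin[a_0,a_1]}|x|\,d|Z|.$$

*Proof.* Let $\psi(r)=\max\{0,1-|\log_2r|\}$. The sum $\sum_a\psi(|x|/a)$ lies in $[0,1]$ and equals $1$ when $|x|\in[a_0,a_1]$. For $f\in\mathcal F$, put $f_a(y)=\psi(|y|)f(ay)/a$. Replacing $f(x)$ by $\sum_a af_a(x/a)$ costs at most the last term.

Each $f_a$ is $O(1)$-Lipschitz and bounded by $2$. So $f_a-\sum_vf_a(v)G_v$ is $O(h)$ on $\mathbb R_+^2$, and vanishes unless $1/4\le|y|\le9/4$. At a given $x$, only $O(1)$ scales contribute an error, and each has $a\le4|x|$. Their total error is $O(h|x|)$. □

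**Corollary 4.2.** *Let $1\le M\le n$, and let $x$ be a random table of length at most $4d$. Suppose $\mathsf E\sum_i|x_i|=O(n)$, entries with $|x_i|>d^3$ contribute $O(1)$ to this expectation, and $\mathsf{Var}\sum_if(x_i)=O(Mn)$ for all $f\in\mathcal F$. Then*
$$\mathsf E\|H(x)-\mathsf EH(x)\|=O\big(L(M/n)^{1/8}n\big).$$

*Proof.* Use scales covering $[1/d,d^3]$. There are $O(L/h^2)$ test functions, each $O(1/h)$-Lipschitz. Lemma 4.1 gives $O(hn+Lh^{-3}\sqrt{Mn}+1)$. Take $h=(M/n)^{1/8}/8$. □

### 4.3 Basic estimator

For now the data is arbitrary. Let $X_i\in\mathbb Z_+^2$ hold the two counts of item $i$, summed over clients. Each of the two columns of $X$ sums to $n$. Assume
$$(L/\varepsilon)^c\le S\le\min\{n,d\},\qquad n\le d^2,\tag{1}$$
and set $h=S^{-1/40}$, $\zeta=h^5$ and $\ell=\lceil h^{-32}\rceil$.

The scales are $a=1,2,4,\dots$, up to the first that is at least $2n$. For each $a$ and each $r\le\ell$, a public random set $U_{a,r}$ contains each item independently with probability $\zeta a/n$. The basic sketch is the linear sketch with counters $Y_{a,r}=\sum_{i\in U_{a,r}}X_i$.

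**Lemma 4.3.** $\ \dfrac n\zeta\,\mathsf EG_v(Y_{a,r}/a)=\displaystyle\int g_{a,v}\,dH(X)+O(\zeta n/h^2)$.

*Proof.* Since $G_v(0)=0$, the bound on second derivatives gives $|G_v(y+y')-G_v(y)-G_v(y')|=O(h^{-2})|y||y'|$. By induction,
$$\Big|G_v\Big(\sum_iy_i\Big)-\sum_iG_v(y_i)\Big|\le O(h^{-2})\sum_{i<i'}|y_i||y_{i'}|.$$
Take $y_i=\mathbb 1(i\in U_{a,r})X_i/a$. These are independent and $\sum_i\mathsf E|y_i|=2\zeta$, so the right side has expectation $O(\zeta^2/h^2)$. Finally, $\sum_i\mathsf EG_v(y_i)=(\zeta/n)\sum_ig_{a,v}(X_i)$. □

The basic estimator is $\hat g_{a,v}=\frac{n}{\zeta\ell}\sum_rG_v(Y_{a,r}/a)$.

### 4.4 Private estimator

Put $K=18L$ and $\varrho_a=\exp(-\varepsilon/(2Ka))$. Let $\mathrm{NB}(u,\varrho)$ be the negative binomial (Pólya) law, with generating function $((1-\varrho)/(1-\varrho z))^u$. Using it to share out discrete Laplace noise is standard [16].

> **Algorithm 1: Client message**
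>
> 1. Compute the counters $y_{a,r}$ of the client's own data.
> 2. Truncate each coordinate of $y_{a,r}$ at $3a$.
> 3. If $\sum_{a,r}|y_{a,r}|/a>K$, set all counters to zero.
> 4. To each coordinate, add the difference of two independent $\mathrm{NB}(2/k,\varrho_a)$ variables.
> 5. Submit the counters modulo $d^6$.

**Lemma 4.4.** *Algorithm 1 is $\varepsilon$-private.*

*Proof.* Fix the public sets. The noise from any $k/2$ or more clients has the law of a discrete Laplace variable, with mass proportional to $\varrho_a^{|z|}$, plus independent noise. By step 3, replacing one client's input changes the counters by at most $2K$ in the norm $\sum_{a,r}|y_{a,r}|/a$. Every probability therefore changes by a factor of at most $e^\varepsilon$. Further noise and modular reduction are post-processing. □

To remove the noise, define an operator on functions of an integer:
$$\mathcal DF(z)=F(z)-\frac{\varrho_a}{(1-\varrho_a)^2}\big(F(z+1)-2F(z)+F(z-1)\big).$$
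A discrete Laplace variable $N$ has characteristic function $\big(1+\frac{\varrho_a}{(1-\varrho_a)^2}(2-2\cos t)\big)^{-1}$. Hence $\mathsf E\,\mathcal DF(z+N)=F(z)$ for finitely supported $F$.

The noise from all $k$ clients is a sum of two independent copies of $N$. So let $\widetilde G_{a,v}$ be the result of applying $\mathcal D$ twice in each coordinate to $z\mapsto G_v(z/a)$. Since $\varrho_a/(1-\varrho_a)^2\le(2Ka/\varepsilon)^2$, the derivative bounds give
$$|\widetilde G_{a,v}|=O\big((L/(\varepsilon h))^8\big).\tag{2}$$
With $\widetilde Y_{a,r}$ the aggregated counters, read as signed residues, the private estimator is $\hat g_{a,v}=\frac n{\zeta\ell}\sum_r\widetilde G_{a,v}(\widetilde Y_{a,r})$.

### 4.5 Recovering the profile

For distributions $P,Q$ on $[d]$, let $\Phi(P,Q)$ be the expected profile of a table with entries $\mathrm{Poi}(nP_i,nQ_i)$.

> **Algorithm 2: Server**
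>
> 1. Compute all $\hat g_{a,v}$.
> 2. Find a count table $X'$ on $[d]$, with column sums $n$, minimizing $\sum_{a,v}|\hat g_{a,v}-\int g_{a,v}\,dH(X')|$.
> 3. Find $P',Q'$ on $[d]$ minimizing $\|H(X')-\Phi(P',Q')\|$.
> 4. For any shift measure $\varphi$, report $\varphi(P',Q')$.

**Theorem 4.5.** *Assume (1). Both sketches have at most $S$ bits. For arbitrary data, with probability at least $0.95$,*
$$\|H(X)-H(X')\|\le S^{-1/50}n.$$
*For the private sketch, this accuracy guarantee assumes that no client holds more than $n/S$ of the $n$ occurrences in either column.*

*Proof.* The size is $O(L^2\ell)=O(L^2S^{0.8})\le S$.

Step 2 of Algorithm 1 never changes $G_v(Y_{a,r}/a)$. Indeed, if it acts, then the true and truncated totals both have norm at least $3a$.

The sum in step 3 consists of independent terms in $[0,6]$, each of mean at most $2\zeta/S$. Its mean is at most $1$, so by a Chernoff bound it exceeds $K$ with probability at most $2e^{-K/6}=2d^{-3}$. At most $2d^2$ clients hold data, so step 3 acts with probability at most $4/d$. The noise has scale at most $d^4$, so wrap-around also has probability $O(1/d)$. We may therefore analyze the algorithm without steps 3 and 5.

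By Lemma 4.3, (2) and independence over $r$,
$$\mathsf E\Big|\hat g_{a,v}-\int g_{a,v}\,dH(X)\Big|=O\Big(\frac{\zeta n}{h^2}+\frac{n(L/(\varepsilon h))^8}{\zeta\sqrt\ell}\Big)=O\big((L/\varepsilon)^8h^3n\big).$$
The same bound holds for the basic estimator. There are $O(L/h^2)$ estimates, and $X'$ fits them at least as well as $X$ does. Lemma 4.1 gives $\mathsf E\|H(X)-H(X')\|=O((L/\varepsilon)^9S^{-1/40}n)$. Markov's inequality and (1) complete the proof. □

By Fact 3.3, once $S\ge\beta^{-50}$, the table $X'/n$ gives every $(\alpha,\beta)$-stable measure of the *empirical* distributions to error $\alpha$. This needs no statistical assumption on the clients.

### 4.6 From samples to distributions

**Corollary 4.6.** *Suppose also that the data is sampled from $P$ and $Q$. With probability at least $0.9$,*
$$\|\Phi(P,Q)-\Phi(P',Q')\|\le4S^{-1/50}n.\tag{3}$$

*Proof.* Changing one sample changes $\sum_if(X_i)$ by at most $2$, so its variance is $O(n)$ by the Efron–Stein inequality. Corollary 4.2 gives $\mathsf E\|H(X)-\mathsf EH(X)\|=O(Ln^{7/8})$. Coupling with Poisson sample sizes gives $\|\mathsf EH(X)-\Phi(P,Q)\|\le2\sqrt n$. Since $n\ge S$, Markov's inequality and Theorem 4.5 give $\|H(X')-\Phi(P,Q)\|\le2S^{-1/50}n$ with probability $0.9$. The minimizer $(P',Q')$ does at least as well. □

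## 5 OPTIMALITY OF THE SKETCH

We show that (3) forces $\varphi(P,Q)$ and $\varphi(P',Q')$ to be close whenever some protocol with comparable resources can estimate $\varphi$. Sections 5.1–5.3 prove a general indistinguishability bound. Section 5.4 converts (3) into its hypotheses, and Section 5.5 combines the two.

### 5.1 Communication and privacy as one constraint

A function $A(x,y)$ with values in $[0,1]$ has *cost* $C\ge1$ if
$$A(x,y)=e^C\,\mathsf E_m[u_m(x)v_m(y)]$$
for a random index $m$ and functions $u_m,v_m$ with values in $[0,1]$.

**Lemma 5.1.** *Let $x$ be the data of a block of consecutive clients and $y$ the remaining data. Let $A(x,y)$ be the probability that a protocol's output exceeds a fixed threshold.*

*(a) If the protocol has size $s$, then $A$ has cost $s+2$.*

*(b) If it is a weakly private one-round protocol and the block has at most $k/2$ clients, then for every $\gamma\in(0,1)$, $A$ is uniformly within $\gamma$ of a function of cost $(k^2+1)/\gamma$.*

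*Proof.* (a) Fix all coins, and use one more bit to announce the comparison. The accepted inputs form at most $2^{s+2}$ disjoint rectangles. Let $m$ consist of the coins and a uniformly random rectangle index.

(b) Fix the public randomness and a reference input $y_0$. Let $m$ be the sum of the messages outside the block on input $y_0$. Let $f_y$ be the likelihood ratio of this sum on input $y$ relative to $y_0$. On input $y$, Fact 3.6 gives $\mathsf E(\ln f_y)_+\le k^2+1$. So for $C=(k^2+1)/\gamma$, the event $f_y>e^C$ has probability at most $\gamma$.

Take $v_m(y)=e^{-C}f_y(m)\mathbb 1(f_y(m)\le e^C)$, and let $u_m(x)$ be the acceptance probability given $m$ and $x$. Finally, average over the public randomness. □

### 5.2 Two parties

**Lemma 5.2.** *Let $(X,Y)$ have a discrete law $\mu$. Suppose $\mathsf E\,\mathsf{Var}(f(X)\mid Y)\ge\kappa\,\mathsf{Var}f(X)$ for all $f\in L^2$, where $0<\kappa\le1$. Let $\mu'=(1+r)\mu$, where*
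$$|r|\le\eta,\qquad\mathsf E[r\mid Y]=0,\qquad\|\mathsf E[r\mid X]\|_2\le\delta .$$
*If a function $A$ of $D$ independent copies has cost $C$, its expectations under $\mu^{\otimes D}$ and $\mu'^{\otimes D}$ differ by $O(C\eta/\kappa+D\delta)$.*

*Proof.* We may assume $\eta\le\kappa/4$. Put $z_0=\kappa/(2\eta)\ge2$. For complex $|z|\le z_0$, define $\mathcal T_zf=\mathsf E[(1+zr)f(X)\mid Y]$, an operator between the $L^2$ spaces of the marginals. Then $\mathcal T_z1=1$. If $f$ has mean zero,
$$\|\mathcal T_zf\|_2\le(\sqrt{1-\kappa}+\kappa/2)\|f\|_2\le\|f\|_2,\qquad|\mathsf E\,\mathcal T_zf|\le z_0\delta\|f\|_2 .$$
Splitting a general function into its mean and the remainder gives $\|\mathcal T_z\|\le1+z_0\delta$. Operator norms on Hilbert spaces multiply under tensor products. So the polynomial
$$F(z)=\mathsf E_{\mu^{\otimes D}}\Big[A\prod_{i\le D}(1+zr(X_i,Y_i))\Big]$$
satisfies $|F(z)|\le e^{C'}$ on the disk, where $C'=C+Dz_0\delta$. On the real diameter, $(1+zr)\mu$ is a probability law, so $|F(z)|\le1$.

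Apply the maximum principle to $\ln|F|$ on each half-disk. For $|z|\le3z_0/4$ it gives
$$\ln|F(z)|\le\frac{2C'}\pi\Big|\arg\frac{z_0+z}{z_0-z}\Big|=O(C'|\operatorname{Im}z|/z_0).$$
Thus $F=O(1)$ within distance $z_0/(4C')$ of $[0,1]$. Cauchy's estimate gives $|F(1)-F(0)|=O(C'/z_0)$, as claimed. □

### 5.3 Many parties

Let $\mathrm{Exp}_\theta$ be the law of two independent exponential variables of mean $\theta$. If $\lambda\sim\mathrm{Exp}_\theta$, then $\mathrm{Poi}(\lambda)$ has the geometric law
$$\mathrm{Geo}_\theta(x)=(1+\theta)^{-2}(1+1/\theta)^{-|x|}.$$

**Lemma 5.3.** *Let $p\ge1$ be an integer, $p\le\theta\le\Gamma$, $\Gamma\ge2$ and $w>0$. For $b\in\{0,1\}$, let $\pi_b=\nu_b+w\,\mathrm{Exp}_\theta$ be a probability law, where $\nu_b\ge0$ is supported on $[0,\theta]^2$ and $\int|\lambda|\,d\nu_b\le\Gamma w$.*

*Under hypothesis $b$, each of $D$ items independently draws $\lambda\sim\pi_b$, and each of $p$ parties sees an independent $\mathrm{Poi}(\lambda/p)$ count for it. Let $q_b$ be the law of an item's total count, and $m_b$ the law of one party's count.*

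*Suppose a test is uniformly within $\gamma$ of cost $C$ across each cut between one party and the rest. Then its acceptance probabilities under the two hypotheses differ by at most*
$$\Gamma^{O(1)}\Big(C\sqrt{\|q_1-q_0\|_1/w}+D\sqrt{\|m_1-m_0\|_1}\Big)+2p\gamma .$$

*Proof.* **A small flow.** Put $z=1+1/\theta$. For $\lambda\in[0,\theta]^2$ and $N\sim\mathrm{Poi}(\lambda)$,
$$\mathsf E[z^{2|N|}\mathbb 1(N\ne0)]=e^{|\lambda|(z^2-1)}-e^{-|\lambda|}=O(|\lambda|).\tag{4}$$
For each $y\in\mathbb Z_+^2$, route the signed amount $(q_1-q_0)(y)$ along a monotone lattice path from $0$ to $y$. For $e\in\{(1,0),(0,1)\}$, let $J_e(N)$ be the total flow from $N$ to $N+e$, and set it to zero off $\mathbb Z_+^2$. The amounts sum to zero, so
$$(q_1-q_0)(N)=\sum_e\big(J_e(N-e)-J_e(N)\big).$$
Only destinations $y\ge N+e$ contribute to $J_e(N)$. Hence $|J_e(N)|$ is at most $\|q_1-q_0\|_1$, and by (4) it is also $O(\Gamma w)z^{-2|N|-2}$. Take the geometric mean of these bounds and use $q_0\ge w\,\mathrm{Geo}_\theta$. This gives
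$$\sum_e\big(|J_e(N-e)|+|J_e(N)|\big)\le\eta\,q_0(N),\qquad\eta=\Gamma^{O(1)}\sqrt{\|q_1-q_0\|_1/w}.\tag{5}$$
We may assume $\eta\le1/2$, since otherwise the lemma is trivial.

**Hybrids.** Write $x=(x_1,\dots,x_p)$ for one item's counts and $N=\sum_jx_j$. Their law is $\mu_b(x)=q_b(N)W(x)$, where $W(x)$ is the probability of this split when occurrences are assigned to uniformly random parties. Use a subscript $e$ for the coordinate in direction $e$, and define
$$\Delta_j(x)=W(x)\sum_e\Big(J_e(N-e)\frac{x_{j,e}}{N_e}-\frac{J_e(N)}p\Big),$$
where the first term is zero if $N_e=0$. Then $\sum_j\Delta_j=\mu_1-\mu_0$, and $\sum_j|\Delta_j|\le\eta\mu_0$ by (5).

Decreasing $x_j$ by $e$ multiplies $W(x)$ by $px_{j,e}/N_e$. So each summand of $\Delta_j$ is a difference of $W(x)J_e(N)/p$ at consecutive values of $x_j$. Therefore
$$\sum_{x_j}\Delta_j(x)=0.\tag{6}$$
The hybrids $\mu^{(j)}=\mu_0+\Delta_1+\dots+\Delta_j$ are thus probability laws, each at least $\mu_0/2$ pointwise. By (6), party $j$ has marginal $m_0$ under $\mu^{(j-1)}$, and the marginal of $\Delta_j$ on party $j$ is $m_1-m_0$.

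In step $j$, let $X$ be party $j$'s count, let $Y$ be the other counts, and put $r=\Delta_j/\mu^{(j-1)}$. Then $|r|\le2\eta\le1$ and $\mathsf E[r\mid Y]=0$. Also $\|\mathsf E[r\mid X]\|_2^2\le\mathsf E|\mathsf E[r\mid X]|=\|m_1-m_0\|_1$.

**Conditional variance.** Put $\theta'=\theta/p\ge1$. Suppose first that the party's rate is drawn from $\mathrm{Exp}_{\theta'}$, and let $X'$ be a second count with the same rate. In each coordinate, the rate given $X=x$ is Gamma with shape $x+1$ and scale $u=\theta'/(1+\theta')$. So the $i$th factorial moment of $X'$ given $X=x$ is $u^i(x+1)\cdots(x+i)$.

The self-adjoint operator $f\mapsto\mathsf E[f(X')\mid X]$ is therefore triangular on polynomials, which are dense in $L^2(\mathrm{Geo}_{\theta'})$. Its eigenvalues are $u^{i_1+i_2}$, a classical property of the Poisson–Gamma pair. Hence conditioning on the rate leaves, on average, at least a fraction $1-u$ of the variance of any $f(X)$. This component has weight $w$ in $\pi_0$, so under hypothesis $0$,
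$$\mathsf E\,\mathsf{Var}(f(X)\mid\lambda)\ge\frac w{1+\theta'}\mathsf{Var}_{\mathrm{Geo}_{\theta'}}f .$$
Applying (4) with $\theta'$ gives $m_0(x)\le w\Gamma^{O(1)}\mathrm{Geo}_{\theta'}(x)$ for $x\ne0$. Consequently,
$$\mathsf{Var}_{m_0}f\le\sum_{x\ne0}m_0(x)|f(x)-f(0)|^2\le\frac{w\Gamma^{O(1)}}{\mathrm{Geo}_{\theta'}(0)}\mathsf{Var}_{\mathrm{Geo}_{\theta'}}f .$$
Under $\mu_0$, $X$ and $Y$ are independent given $\lambda$. So $\mathsf E\,\mathsf{Var}(f(X)\mid Y)\ge\Gamma^{-O(1)}\mathsf{Var}_{m_0}f$. The left side equals $\min_g\mathsf E|f(X)-g(Y)|^2$, so it falls by at most half under $\mu^{(j-1)}$.

Lemma 5.2 now applies with $\kappa=\Gamma^{-O(1)}$. Sum its bound over the $p$ steps, adding $2\gamma$ for each. □

### 5.4 From close profiles to matching moments

Assume $R^c\le S\le\min\{n,d\}$, $n\le d^2$, and (3). Let $\lambda^0$ and $\lambda^1$ be the tables with entries $n(P_i,Q_i)$ and $n(P'_i,Q'_i)$, and put $\sigma=H(\lambda^1)-H(\lambda^0)$. Set
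$$\omega=\sqrt{(\ln S)/600},\qquad M=R^6,\qquad t=\lfloor\omega\sqrt M\rfloor .$$
Note that $1\le\omega\le R/8$. Let $\chi(\lambda)=e^{-|\lambda|/R^2}$ on the box $[0,M]^2$, and $\chi=0$ outside it. Write
$$T_j(\lambda)=T_{j_1}(1-2\lambda_1/M)\,T_{j_2}(1-2\lambda_2/M)$$
for the Chebyshev polynomials of the box.

**Lemma 5.4.** *(a) $\|(1-\chi)\sigma\|=O(n/R)$.*

*(b) There is a signed measure $\xi$ on the box, of total variation at most $n/M^3$, such that $\chi\sigma-\xi$ annihilates every polynomial of degree at most $t$ in each variable.*

*Proof.* (a) For $f\in\mathcal F$, let $g(\lambda)=f(\lambda)(1-e^{-|\lambda|/R^2})$. Its local Lipschitz constant is at most $2\min\{1,|\lambda|/R^2\}$. For $N\sim\mathrm{Poi}(\lambda)$ we have $\mathsf E|N-\lambda|^2\le2|\lambda|$. Hence
$$\mathsf E|g(N)-g(\lambda)|=O\Big(\min\Big\{\sqrt{|\lambda|},\frac{|\lambda|^{3/2}+|\lambda|}{R^2}\Big\}\Big)=O(|\lambda|/R).$$
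Summing over both tables and using (3) gives $|\int g\,d\sigma|=O(n/R)$. Cutting the exponential off outside the box changes this by at most $4ne^{-R^4}$.

(b) We first construct bounded unbiased estimators in one variable. For $j\le t$, define $u(x)$ by
$$e^{(1-R^{-2})z}\,T_j(1-2z/M)=\sum_{x\ge0}u(x)z^x/x!.$$
Then $u(0)=1$, and a Poisson count $N$ of mean $\lambda$ satisfies $\mathsf Eu(N)=e^{-\lambda/R^2}T_j(1-2\lambda/M)$.

For $x\ge1$, consider the circle $|z|=x$. Write $y=\operatorname{Im}\sqrt z$, so that $\operatorname{Re}z=x-2y^2$.

- If $x\le M/4$, the identity $T_j(1-2z/M)=\cos(2j\arcsin\sqrt{z/M})$ bounds its modulus by $e^{3\omega|y|}$. Here we use $|\arcsin'|\le2/\sqrt3$ on the disk of radius $1/2$.
- If $x>M/4$, we use that its zeros in $z$ are positive. Its modulus is at most $T_j(1+2x/M)\le e^{2\omega\sqrt x}\le e^{x/(2R^2)}$.

Now use Cauchy's estimate, $x!\le e\sqrt x(x/e)^x$, and $3\omega|y|-y^2\le3\omega^2$. In both cases,
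$$|u(x)|\le e\sqrt x\,e^{-x/(2R^2)}e^{3\omega^2}=O(Re^{3\omega^2}).$$

A product of two such estimators is bounded by $O(R^2S^{1/100})$. On the integer lattice it therefore has a Lipschitz constant of the same order, and it extends to $\mathbb R_+^2$ with that constant. Both measures in (3) have total mass $d$, so we may subtract its value at the origin and apply (3).

Outside the box, $e^{-|\lambda|/R^2}|T_j(\lambda)|\le e^{-R^4/2}$, so points there contribute at most $1$ in total. Thus, for $j_1,j_2\le t$,
$$c_j:=\int T_j\,\chi\,d\sigma=O(R^2S^{-1/100}n).$$
The $T_j$ are orthogonal under the product arcsine law on the box, with $\|T_j\|_2^2\ge1/4$. Let $\xi$ have density $\sum_{j_1,j_2\le t}c_jT_j/\|T_j\|_2^2$ with respect to this law. It has the required moments, and its total variation is $O(t^2R^2S^{-1/100}n)\le n/M^3$. □

**Lemma 5.5.** *Suppose a signed measure $\tau$ on the box annihilates every polynomial of degree at most $t$ in each variable. For $\rho>0$ and $y=\min\{1,t/(8\rho M)\}$,*
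$$\Big\|\int\mathrm{Poi}(\rho\lambda)\,d\tau\Big\|_1\le O(y^{-4})\,e^{-yt/4}\int|\lambda|\,d|\tau|.$$

*Proof.* For $|u|\le1$, let $F(\lambda)=\mathsf Eu(\mathrm{Poi}(\rho\lambda))$. This is entire, and
$$|F(z)|\le\exp\Big(\rho\sum_{i=1,2}(|z_i|-\operatorname{Re}z_i)\Big)=\exp\Big(2\rho\sum_{i=1,2}(\operatorname{Im}\sqrt{z_i})^2\Big).$$
Substitute $z_i=M\sin^2(\phi_i/2)$. When $|\operatorname{Im}\phi_i|\le y$, the bound is at most $e^{2\rho My^2}\le e^{yt/4}$. The Chebyshev coefficients of $F$ are its cosine coefficients in $\phi$. Shifting contours bounds the coefficient of $T_j$ by $4e^{yt/4-y|j|}$.

Since $\tau$ annihilates constants, Markov's polynomial inequality gives $|\int T_j\,d\tau|\le2|j|^2\int|\lambda|\,d|\tau|$. Only terms with $|j|>t$ contribute, and $\sum_{|j|>t}|j|^2e^{-y|j|}=O(y^{-4})e^{-yt/2}$. □

### 5.5 The comparison theorem

A protocol with $k'$ clients and size $s'$ has *power*
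$$B=\ln(s'R)+L/k'.$$
For a weakly private one-round protocol with $k'\ge2$, we may take $s'=k'$ in this formula, whatever the length of its messages.

**Theorem 5.6.** *Let $\varphi$ be $(\alpha,\beta)$-stable on $[4d]$, and let $R^c\le S\le\min\{n,d\}$ and $n\le d^2$. Suppose a protocol of power $B$ estimates $\varphi$ to error $\alpha$ on $[4d]$ from $n'$ samples. If*
$$n\ln S\ge c\,n'\min\{B,L\},$$
*then the basic sketch with $n$ samples estimates $\varphi$ to error $4\alpha$ on $[d]$, with probability at least $0.9$. So does the private sketch, if the samples are split evenly among at least $S$ clients. The guarantee holds simultaneously for all such $\varphi$.*

*Proof.* By Corollary 4.6, it suffices to show that (3) implies $|\varphi(P,Q)-\varphi(P',Q')|\le4\alpha$.

If $n>dM^3$, then $\|\chi\sigma\|\le4dM\le4n/M^2$. Lemma 5.4(a) gives $\|\sigma\|=O(n/R)\le\beta n$, and Fact 3.3 and stability finish the proof. So assume $n\le dM^3$.

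If $B>L$, regard the competing protocol as having one client and size $1$. We may therefore assume $B\le2L$ and $n\ln S\ge(c/2)n'B$.

**Two random instances.** Define
$$\nu_0=\chi H(\lambda^0)+\xi^+,\qquad\nu_1=\chi H(\lambda^1)+\xi^- .$$
Then $\nu_1-\nu_0=\chi\sigma-\xi$. Both measures have the same total mass, at most $2d$, and $\int|\lambda|\,d\nu_b\le3n$. Put $w=n/(3dM^3)\le1/3$. Let $\pi_b$ be $\nu_b/(3d)+w\,\mathrm{Exp}_M$, completed to a probability law by an atom at $0$.

Build a random table $\Lambda^b$ on $[4d]$ with independent entries. For $i\le d$, the entry is $\lambda_i^0$ with probability $1-\chi(\lambda_i^0)$, and zero otherwise. These entries do not depend on $b$, and we make them public. The other $3d$ entries are drawn from $\pi_b$. Away from the origin,
$$\mathsf EH(\Lambda^0)=H(\lambda^0)+\xi^++(n/M^3)\,\mathrm{Exp}_M,$$
$$\mathsf EH(\Lambda^1)=H(\lambda^1)-(1-\chi)\sigma+\xi^-+(n/M^3)\,\mathrm{Exp}_M .$$
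So $\|\mathsf EH(\Lambda^b)-H(\lambda^b)\|=O(n/R)$.

Entries $\lambda^0_i$ outside the box are always kept, so they add no variance. Bounding the other variances by second moments gives $\mathsf{Var}\sum_if(\Lambda^b_i)=O(Mn)$ for $f\in\mathcal F$. Corollary 4.2 and $n\ge R^c$ then give
$$\mathsf E\|H(\Lambda^b)-H(\lambda^b)\|=O(n/R)=O(\beta n/L).$$

With probability $1-O(1/L)$, this distance is at most $\beta n/2$. In that event each column of $\Lambda^b$ sums to at least $n/2$. Normalizing the columns of $\Lambda^b/n$ at most doubles their $L_1$ distance from any pair of distributions. By Fact 3.3, the normalized pair has $\varphi$-value within $\alpha$ of $\varphi(P,Q)$ if $b=0$, and within $\alpha$ of $\varphi(P',Q')$ if $b=1$.

**A test from the protocol.** Divide the competitor's clients into $p=\min\{k',\lceil L\rceil\}$ consecutive blocks, of at most $\lceil k'/p\rceil$ clients each. Note that $pB\ge L$. Put $\rho=\omega^2/(c_1B)$, where the absolute constant $c_1$ is chosen below, before $c$.

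Give each block independent $\mathrm{Poi}(\rho\Lambda_i^b/p)$ counts for every item $i$. By Chebyshev's inequality, with probability $1-O(1/L)$ every block receives at least $\rho n/(4p)$ occurrences in each column. This is at least the $2n'/p$ samples it needs, once $c\ge9600c_1$.

Each block orders its occurrences at random and deals the required number to its clients, using default data if it has too few. Given the totals, the ordered occurrences are independent samples from the normalized columns. Run the protocol on this data.

Suppose $|\varphi(P,Q)-\varphi(P',Q')|>4\alpha$. Comparing the output with the midpoint of these values gives a test whose acceptance probabilities under $b=0$ and $b=1$ differ by at least $1/3-O(1/L)$.

**No such test exists.** View the test as a function of the counts of the last $3d$ items. Local randomization and averaging over public choices preserve cost. In the private case each block has at most $k'/2$ clients. So Lemma 5.1 applies to each block, with $\gamma=L^{-2}$ and $C=(s'R)^{O(1)}$.

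Apply Lemma 5.3 to the laws $\pi_b$ dilated by $\rho$, with $D=3d$, $\theta=\rho M$ and $\Gamma=R^{20}$. Its hypotheses hold because $R^{-2}\le\rho\le R$ and the dilated $\nu_b/(3d)$ has first moment at most $3\rho M^3w$.

Next apply Lemma 5.5 to $\nu_1-\nu_0$, at rates $\rho$ and $\rho/p$. We have $t\ge R^3/2$ and $t^2/(32\rho M)\ge c_1B/128$. Together with $B\le2L$ and $pB\ge L$, this gives
$$\|q_1-q_0\|_1/w\le R^{O(1)}e^{-c_1B/128},\qquad\|m_1-m_0\|_1\le R^{O(1)}d^{-c_1/128}.$$
The acceptance probabilities therefore differ by at most
$$(s'R)^{O(1)}e^{-c_1B/256}+R^{O(1)}d^{\,1-c_1/256}+O(1/L).$$
The hidden exponents do not depend on $c_1$. Since $e^B\ge s'R$ and $R\le d$, a large enough $c_1$ makes this less than $0.1$. This is a contradiction. □

### 5.6 The price of federation

Theorem 5.6 can be read in both directions. A centralized competitor gives an upper bound for the sketch. A federated competitor that used too few samples would give an impossibly good centralized estimator.

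**Theorem 5.7.** *Let $\varphi$ be $(\alpha/4,\beta)$-stable on $[4d]$. Write $N_-=N^*(\lfloor d/4\rfloor,4\alpha)$ and $N_+=N^*(4d,\alpha/4)$. Assume*
$$\min\{s,d^{0.1}\}\ge R^c,\qquad N_-\ge\max\{k,2d^{0.1}\}.$$
*In each setting below, the least number $N$ of samples with which $k$ clients can estimate $\varphi$ to error $\alpha$ on $[d]$ satisfies*
$$\Omega\Big(N_-\frac{\ln d}{B_0}\Big)\le N\le O\Big(N_+\frac{\ln d}{B_0}\Big).$$

*(a) For $\varepsilon$-private one-round protocols with $s$-bit messages and $k\ge R^c$,*
$$B_0=\ln\min\{k,s,d\}.$$
*The lower bound also holds for weakly private protocols, and $s$ may be infinite.*

*(b) For non-private protocols of size $s$, with any number of rounds,*
$$B_0=\ln\min\{s,d\}+(\ln d)/k.$$

*Proof.* Stability and the empirical estimator give $N_-\le N_+=O(d/\beta^2)$.

For the lower bounds, note that in either setting a protocol has $\min\{B,L\}=O(B_0)$. Suppose it uses $N$ samples. Apply Theorem 5.6 on the domain $[\lfloor d/4\rfloor]$, with the basic sketch and $S=d^{0.1}$. The sketch is in particular a centralized estimator, so
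$$N_-\le\big\lceil\max\{d^{0.1},\,O(NB_0/L)\}\big\rceil .$$
If the right side exceeds $\lfloor d/4\rfloor^2$, so that Theorem 5.6 does not apply, this inequality holds anyway because $N_-=O(d/\beta^2)$. Since $N_-\ge2d^{0.1}$, the lower bounds follow.

For the upper bounds, apply Theorem 5.6 with accuracy $\alpha/4$ to a centralized estimator using $N_+$ samples. Take $S=\min\{k,s,d^{0.1}\}$ in (a), and $S=\min\{s,d^{0.1}\}$ in (b). Let $n$ be the least multiple of $k$ that is at least $cN_+L/\ln S$. Then $S\le n\le d^2$ and $n=O(N_+L/\ln S)$. With Lemma 4.4, this proves (a).

In (b) there is a second option. With $n=kN_+$, the first client can estimate $\varphi$ alone. By stability, $\varphi$ ranges over an interval of length $O(\alpha/\beta)$, so the rounded answer takes $O(\log(2/\beta))\le s$ bits. The better of the two options uses $O(N_+L/B_0)$ samples. □

**Corollary 5.8.** *Let $\alpha$ be below a small absolute constant. Suppose $\min\{k,s,d^{0.1}\}\ge(2L/(\alpha\varepsilon))^{c}$ and $k\le d/\ln d$. Estimating $D_{\mathrm{TV}}(P,Q)$ to error $\alpha$ by an $\varepsilon$-private one-round protocol with $s$-bit messages takes*
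$$\Theta\Big(\frac{d}{\alpha^2\ln\min\{k,s\}}\Big)\ \text{samples}.$$

*Proof.* Jiao, Han and Weissman [15] estimate $\|P-Q\|_1$, with both distributions unknown, with mean squared error $O(d/(n\ln n))$ when $n=\Omega(d/\ln d)$ and $\ln n=O(\ln d)$. Canonne et al. [7, Theorem 1.2] show that distinguishing $\|P-Q\|_1\le\epsilon_1$ from $\|P-Q\|_1\ge\epsilon_2$ needs $\Omega\big((d/\ln d)(\epsilon_1/\epsilon_2^2)^2\big)$ samples. Take $\epsilon_2=8\alpha$, with $\epsilon_1$ a small constant multiple of it. Together these give $N^*(d,\alpha)=\Theta(d/(\alpha^2\ln d))$ in our range. Apply Theorem 5.7(a) with $\beta=\alpha/2$. □

In the running example, at constant accuracy and privacy, a polylogarithmic number of users in this range needs $\Theta(d/\log\log d)$ phrases in total, even with unlimited bandwidth. Reaching the centralized rate $\Theta(d/\log d)$ takes $d^{\Omega(1)}$ users and $d^{\Omega(1)}$ bits per message, and these suffice.

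## 6 CONCLUDING REMARKS

In the range we study, the extra data needed for federated shift estimation does not depend on which stable measure is chosen. It depends on the message size and the number of clients, and one sketch attains it with client-level privacy.

The results are theoretical. The exponent $c$ is large, Algorithm 2 uses exhaustive search, and we report no experiments. The sample bounds assume identically distributed clients, although Theorem 4.5 does not. The private lower bound covers pure and concentrated privacy, and we have not proved it for general $(\varepsilon,\delta)$-privacy. It is also specific to one round: two rounds of shuffling can already emulate a trusted party when most clients are honest [5]. An efficient decoder with practical constants, and a lower bound for approximate privacy, are the natural next steps.
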